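\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Enlarged Controllability of Self-Adjoint Sub-Diffusion Processes:\\
A Finite Codimension Criterion and Its Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact enlarged controllability of a Caputo diffusion equation of order $\alpha\in(0,1)$ whose generator $\A$ is self-adjoint with compact resolvent. The target $G$ is any closed convex set, and the controls are $L^p$ functions, $1\le p\le\infty$, integrable against the fractional kernel. We show that $G$ is reached from every initial state if $G\cap D(\A)$ is finite-codimensional and a rank-type condition holds. Our main theorem identifies exactly the control operators for which these two conditions are also necessary. The answer is a smoothness condition that takes four forms, according to $\alpha$ and $p$. With bounded controls, every finite family of zone actuators satisfies it. For smooth Dirichlet operators, the criterion is also necessary for pointwise or distributed actuators placed away from the constrained region. For $1/\alpha<p<\infty$ and mildly unbounded control operators, we obtain the form of the minimum energy control. These results correct and extend those of Karite, Boutoulout and Torres.

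\medskip
\noindent\textbf{Keywords:} Caputo derivatives and sub-diffusion, enlarged controllability, convex targets and finite codimension, zone and pointwise actuators, minimum energy control.
\end{abstract}

\section{Introduction}

Derivatives of non-integer order are almost as old as the differential calculus, and they are now a standard way of describing systems with memory \cite{Pod}. A prominent example is sub-diffusion, where the time derivative of the heat equation is replaced by one of order $\alpha\in(0,1)$ to account for the trapping of particles \cite{MK}.

In control theory, this replacement has strong effects. Approximate controllability survives \cite{FY}, but the state cannot be brought to permanent rest \cite{LZ}. Even the requirement $y(T)=0$ is generally too much. Pandolfi \cite{Pan} proved this for smooth localized controls. Recently, Chorfi, Et-tahri and Maniar \cite{CEM} gave an abstract sufficient condition for its failure with controls bounded in time, and applied it to interior control of the fractional heat equation. By contrast, the classical heat equation on an interval can be driven to zero by a single smooth actuator \cite{FR}.

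It is therefore natural to ask only that $y(T)$ belong to a prescribed set $G$. This is the enlarged controllability of Lions \cite{Lions}, studied for parabolic systems in \cite{ZG} and for Riemann--Liouville systems in \cite{KBT18}. For the Caputo equation, the main theorem of Karite, Boutoulout and Torres \cite{KBT} states that a zone or pointwise actuator with no vanishing Fourier coefficient steers the system into any closed subspace $G$. Their reverse Hilbert uniqueness method (RHUM) needs an observation norm on $G^\perp$ to be equivalent to the original norm, whereas the argument only addresses its definiteness. As we shall see, the statement is true for all such actuators precisely when $G$ has finite codimension, the eigenvalues being simple.

Here we consider closed convex targets and arbitrary control operators $\B$, for a self-adjoint generator $\A$ with compact resolvent. We give two conditions on $G$, finite codimensionality in $D(\A)$ and a rank-type condition, that are always sufficient and do not involve $T$, $\alpha$ or $p$ (Theorem~\ref{thm:suff}). Our main result (Theorem~\ref{thm:main}) says that, for $L^p$ controls, they are necessary for every $G$ if, and only if,
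\begin{equation}\label{regular}
\begin{cases}
\B \text{ is compact with values in } D(\A), & \text{when } \alpha p\le 1,\\
(\beta_k)\in\ell^\infty, & \text{when } \alpha p>1,\ p<2,\\
\beta_k\to0, & \text{when } \alpha p>1,\ p=2,\\
(\beta_k)\in\ell^{q},\quad \frac1q=\frac12-\frac1p, & \text{when } \alpha p>1,\ 2<p\le\infty.
\end{cases}
\end{equation}
In this condition $\beta_k=2^{k/(\alpha p)}\|\Pi_k\B\|$, and $\Pi_k$ projects on the eigenvalues of size $2^k$. Whenever \eqref{regular} fails, we construct a subspace of infinite codimension that is reached from every initial state. For smooth Dirichlet operators, we also prove necessity when the actuators lie away from the region where the state is constrained (Theorem~\ref{thm:point}). On smooth domains, this extends the negative result of \cite{CEM} on interior control, which concerns $G=\{0\}$ and $p=\infty$, to a characterization of all such regional convex targets for all $p$.

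Several ingredients are classical. That the free final states fill $D(\A)$ is due to Sakamoto and Yamamoto \cite{SY}. Combining compactness with Baire's theorem to exclude exact controllability goes back to Triggiani \cite{Tri}, and compactness is also used in \cite{CEM}. Finite-codimensional sets are familiar from the maximum principle \cite{LY,LLZ}, and their geometry was described in \cite{BLM}. Conditions of Besov type occur in the theory of admissible control operators \cite{HK}. In the second case of \eqref{regular} the input map need not be compact, and we use instead a gliding hump argument from Banach space theory \cite{LT}.

The text is arranged as follows. Section~\ref{sec:2} contains the setting and three lemmas, and Section~\ref{sec:3} the sufficient conditions. The main theorem is proved in Section~\ref{sec:4}, where zone and pointwise actuators are then discussed. Section~\ref{sec:5} treats the minimum energy problem. Examples are given in Section~\ref{sec:6}, and open questions in Section~\ref{sec:7}.

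\section{Preliminaries}\label{sec:2}

Let $\Omega\subset\R^d$ be a smooth bounded domain, $T>0$ and $\alpha\in(0,1)$. All spaces are real. We study the system
\begin{equation}\label{sys}
\begin{cases}
{}^{C}D^{\alpha}y(t)=\A y(t)+\B u(t), & t\in[0,T],\\
y(0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
where ${}^CD^\alpha$ is the Caputo derivative. Throughout, $\A$ is self-adjoint on $L^2(\Omega)$, bounded above, and has compact resolvent. It generates a semigroup $S(t)$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct eigenvalues of $-\A$, let $P_n$ be the eigenprojections, and set
\[
\mu_n=\max\{1,\lambda_n\},\qquad
\|y\|_r^2=\sum_n\mu_n^{2r}\|P_ny\|_{L^2}^2,\qquad
\Pi_k=\sum_{2^k\le\mu_n<2^{k+1}}P_n\quad(k\ge0).
\]
We denote by $X_r$ the completion of the span of the eigenfunctions for $\|\cdot\|_r$, and by $\langle\cdot,\cdot\rangle$ the pairing of $X_{-r}$ with $X_r$. The space $X=X_1=D(\A)$ has scalar product $(\cdot,\cdot)_1$ and closed unit ball $\ball$. A bar over a subset of $X$ denotes its closure in $X$. The signs $\lesssim$ and $\asymp$ denote bounds up to positive constants.

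The controls take values in a separable Hilbert space $(Y,|\cdot|)$, and $\B:Y\to X_{-s}$ is bounded for some $s\ge0$. For $m$ actuators, $Y=\R^m$ and $\B\xi=\sum_j\xi_jf_j$. A zone actuator has $f_j\in L^2(\Omega)$, and a pointwise actuator has $f_j=\delta_{b_j}$. We put
\[
V=\operatorname{span}\{P_n\B\xi:\ n\ge1,\ \xi\in Y\}\subset X.
\]

We recall some facts on the Mittag-Leffler functions $E_{\alpha,\beta}(z)=\sum_{l\ge0}z^l/\Gamma(\alpha l+\beta)$. The Wright probability density $\phi_\alpha$ on $(0,\infty)$ has moments $\Gamma(1+l)/\Gamma(1+\alpha l)$ (see, e.g., \cite{KBT,CEM}), so that
\begin{equation}\label{subord}
E_{\alpha,1}(z)=\int_0^\infty\phi_\alpha(\theta)e^{z\theta}d\theta,\qquad
E_{\alpha,\alpha}(z)=\alpha\int_0^\infty\theta\phi_\alpha(\theta)e^{z\theta}d\theta .
\end{equation}
Both functions are thus positive and increasing on $\R$. By \cite[Theorems 1.3 and 1.4]{Pod}, $\log E_{\alpha,\alpha}(x)\sim x^{1/\alpha}$ as $x\to+\infty$, and, for every $N\ge2$,
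\begin{equation}\label{asym}
E_{\alpha,\beta}(-z)=\sum_{l=1}^{N-1}\frac{(-1)^{l-1}z^{-l}}{\Gamma(\beta-\alpha l)}+O(|z|^{-N}),\qquad \operatorname{Re}z\ge0,\quad |z|\to\infty .
\end{equation}
For $\beta=\alpha$, the first term vanishes and the second does not. Hence, uniformly in $n$ and $t\in[0,T]$,
\begin{equation}\label{size}
E_{\alpha,1}(-\lambda_nT^\alpha)\asymp\mu_n^{-1},\qquad
E_{\alpha,\alpha}(-\lambda_nt^\alpha)\asymp(1+\mu_nt^\alpha)^{-2}.
\end{equation}

\begin{definition}
Let $\mathcal R_\alpha(t)=E_{\alpha,1}(t^\alpha\A)$ and $K_\alpha(t)=E_{\alpha,\alpha}(t^\alpha\A)$. For $1\le p\le\infty$, let $U_p$ be the Banach space of controls with
\[
\|u\|_{U_p}=\|u\|_{L^p(0,T;Y)}+\int_0^Tt^{\alpha-1}|u(T-t)|\,dt<\infty .
\]
The final state of the mild solution of \eqref{sys} is
\[
y_u(T)=\mathcal R_\alpha(T)y_0+Hu,\qquad Hu=\int_0^Tt^{\alpha-1}K_\alpha(t)\B u(T-t)\,dt .
\]
\end{definition}

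\begin{remark}
If $\alpha p>1$, then $U_p=L^p(0,T;Y)$ with equivalent norms, by H\"older's inequality. If $\alpha p\le1$, the second term of the norm makes the integral $Hu$ converge. In all cases $H:U_p\to X_{-s}$ is bounded. The paper \cite{KBT} has $p=2$.
\end{remark}

The first lemma provides controls whose effect lies in $X$, however singular $\B$ is.

\begin{lemma}\label{lem:test}
There are $\zeta\in C([\frac12,1])$, extended by zero, and an entire function $g$, bounded on $[0,\infty)$ and with $g(0)=1$, such that the functions $u_\tau(T-t)=\tau^{-\alpha}\zeta(t/\tau)$ satisfy
\begin{equation}\label{test}
H(u_\tau\xi)=\sum_ng(\tau^\alpha\lambda_n)P_n\B\xi\in X,\qquad 0<\tau\le T,\quad \xi\in Y .
\end{equation}
If $U_0$ is the linear span of the controls $u_\tau\xi$, then $X\cap\im H\subset\overline V=\overline{H(U_0)}$.
\end{lemma}

\begin{proof}
Fix an integer $N\ge s+2$. The functionals below are linearly independent on $C([\frac12,1])$, so we can choose $\zeta$ with
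\[
\zeta(1)=1,\qquad\int t^{\alpha-1}\zeta(t)\,dt=\Gamma(\alpha),\qquad\int t^{\alpha-1-\alpha l}\zeta(t)\,dt=0\quad(1\le l<N).
\]
Put $g(z)=\int_{1/2}^1t^{\alpha-1}E_{\alpha,\alpha}(-zt^\alpha)\zeta(t)\,dt$. Then $g(0)=1$, and \eqref{asym} gives $|g(z)|\lesssim(1+|z|)^{-N}$ for $\operatorname{Re}z\ge0$. A change of variable now yields \eqref{test}. As $x\to+\infty$, the integral $g(-x)$ is dominated by any neighbourhood of $t=1$, where $\zeta>0$. Thus $\log g(-x)\sim x^{1/\alpha}$.

Since $P_nHu\in V$ for all $n$, we have $X\cap\im H\subset\overline V$. It remains to show that any $\psi\in X$ orthogonal to $H(U_0)$ is orthogonal to $V$. Fix $\xi$ and let $c_n=(P_n\B\xi,\psi)_1$, so that $\sum|c_n|\mu_n^{-s-1}<\infty$. The function $F(z)=\sum c_ng(z\lambda_n)$ is holomorphic for $\operatorname{Re}z>0$ and vanishes on $(0,T^\alpha]$, hence identically. As $z\to+\infty$, the sum over $\lambda_n>0$ tends to $0$. The finitely many functions $g(z\lambda_n)$ with $\lambda_n<0$ grow at different rates, and $g(0)=1$. Therefore $c_n=0$ when $\lambda_n\le0$. For $N-1<\operatorname{Re}w<N$, Fubini's theorem then gives
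\[
0=\int_0^\infty F(x)x^{w-1}dx=\Big(\int_0^\infty g(x)x^{w-1}dx\Big)\sum_{\lambda_n>0}c_n\lambda_n^{-w}.
\]
The first factor is holomorphic for $0<\operatorname{Re}w<N$ and unbounded as $w\to0^+$, so its zeros are isolated. The series thus vanishes for $\operatorname{Re}w>N-1$. Letting $w\to+\infty$, we find successively that all $c_n$ are zero.
\end{proof}

\begin{definition}
A closed convex set $\C\subset X$ is \emph{finite-codimensional} if it lies in a closed affine subspace of finite codimension and has nonempty interior relative to that subspace.
\end{definition}

We write $h_\C(\psi)=\sup_{x\in\C}(x,\psi)_1$. A sequence of unit vectors of $X$ that tends weakly to zero will be called \emph{escaping}. The next lemma is essentially contained in \cite{BLM}; we include a proof.

\begin{lemma}\label{lem:convex}
For a nonempty closed convex set $\C\subset X$, the following are equivalent:
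\begin{enumerate}
\item[(i)] $\C$ is finite-codimensional;
\item[(ii)] no escaping sequence satisfies $h_\C(\psi_i)\to0$;
\item[(iii)] $\C+K$ has nonempty interior for some compact set $K\subset X$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three properties are invariant under translation. If (i) holds, we may assume $\C\supset r\ball\cap W$, with $r>0$ and $W$ a closed subspace of finite codimension. Then $\liminf h_\C(\psi_i)\ge r$ for every escaping sequence, which is (ii).

From now on let $0\in\C$. Suppose (iii) fails, and let $K_i$ be the unit ball of the range of $\Pi_0+\dots+\Pi_i$. The closed convex set $\C+K_i$ omits a point of norm at most $1/i$. By separation, some unit vector $\psi_i$ satisfies $h_\C(\psi_i)+h_{K_i}(\psi_i)\le1/i$. Both terms are nonnegative, so $(\psi_i)$ is escaping and (ii) fails.

Finally, let $x_0+2r\ball\subset\C+K$, and let $W$ be the closed span of $\C$. Projecting on $W^\perp$ shows that $\dim W^\perp<\infty$. Projecting on $W$, we may assume that $x_0$ and $K$ lie in $W$, with $\ball$ replaced by $\ball_W=\ball\cap W$. The increasing union of the sets $l(\C-\C)$ is dense in $W$. Hence $K\subset P+r\ball_W$, where $P$ is the convex hull of points $l(a_i-b_i)$, $1\le i\le n$, with $a_i,b_i\in\C$. Comparing support functions gives $x_0+r\ball_W\subset\C+P$. For $z=l\sum b_i$ we have $P+z\subset ln\,\C$. Thus $x_0+z+r\ball_W\subset(1+ln)\C$, and (i) holds.
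\end{proof}

\begin{remark}[Gliding hump]
Each $\Pi_k$ has finite rank. After passing to a subsequence, an escaping sequence $(\psi_i)$ therefore admits unit vectors $\tilde\psi_i$ and pairwise disjoint finite sets $I_i$ such that
\begin{equation}\label{hump}
\tilde\psi_i=\sum_{k\in I_i}\Pi_k\tilde\psi_i,\qquad\sum_i\|\psi_i-\tilde\psi_i\|_1\le\frac14 .
\end{equation}
\end{remark}

Let $U$ be a Banach space and $L:U\to X$ a bounded operator, so that $\|L^*\psi\|=\sup_{\|u\|\le1}(Lu,\psi)_1$. We call $L$ \emph{thin} if every escaping sequence has a subsequence along which
\[
\|L^*(\psi_1+\dots+\psi_n)\|=o(\sqrt n).
\]
Compact operators are thin, because they satisfy $\|L^*\psi_i\|\to0$.

\begin{lemma}\label{lem:thin}
Let $L=L_1+L_2$, with $L_1$ thin and $L_2$ compact. If $\C\subset X$ is closed and convex and $\C+\im L=X$, then $\C$ is finite-codimensional.
\end{lemma}

\begin{proof}
By Baire's theorem, for some $M$ the closure of $\C+\{Lu:\|u\|\le M\}$ contains a ball $x_0+r\ball$. Hence
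\begin{equation}\label{obs}
r\|\psi\|_1\le h_\C(\psi)-(x_0,\psi)_1+M\|L^*\psi\|,\qquad\psi\in X .
\end{equation}
If $\C$ is not finite-codimensional, Lemma~\ref{lem:convex} gives an escaping sequence with $h_\C(\psi_i)\to0$. Along a subsequence,
\[
\sum_i\big(|h_\C(\psi_i)|+|(x_0,\psi_i)_1|+M\|L_2^*\psi_i\|\big)\le1,\qquad\sum_{i\ne l}|(\psi_i,\psi_l)_1|\le1 .
\]
These bounds persist along the further subsequence given by the thinness of $L_1$. Since $h_\C$ is subadditive, \eqref{obs} with $\psi=\psi_1+\dots+\psi_n$ gives $r\sqrt{n-1}\le1+o(\sqrt n)$, a contradiction.
\end{proof}

\section{Enlarged Controllability for Convex Targets}\label{sec:3}

In the sequel, a \emph{target} is a nonempty closed convex set $G\subset L^2(\Omega)$, and $\C=G\cap X$.

\begin{definition}
System \eqref{sys} is exactly enlarged controllable, or \emph{$G$-controllable}, in $U_p$ if for each $y_0\in L^2(\Omega)$ some $u\in U_p$ gives $y_u(T)\in G$.
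\end{definition}

By \eqref{size}, $\mathcal R_\alpha(T)$ is an isomorphism of $L^2(\Omega)$ onto $X$. So $G$-controllability means that
\begin{equation}\label{incl}
X\subset G+\im H .
\end{equation}

\begin{theorem}\label{thm:suff}
Let $\B:Y\to X_{-s}$ be any control operator, and let $G$ be a target such that
\begin{enumerate}
\item[\rm(C1)] $G\cap X$ is finite-codimensional in $X$;
\item[\rm(C2)] $(G\cap X)+V$ is dense in $X$.
\end{enumerate}
Then \eqref{sys} is $G$-controllable in $U_p$ for every $p$. The controls can be taken bounded and equal to zero near $T$.
\end{theorem}

\begin{proof}
The set $\Sigma=\C+H(U_0)$ is convex, and it is dense in $X$ by (C2) and Lemma~\ref{lem:test}. By (C1), it contains $a+(r\ball\cap W)$, where $W$ is a closed subspace of finite codimension. By density, it also contains points $x_1,\dots,x_l$ such that the $x_i-a$ form a basis of a complement of $W$. Taking convex hulls, we see that $\Sigma$ has an interior point. A convex set with an interior point has the same interior as its closure. Hence $\Sigma=X$, and \eqref{incl} holds with controls in $U_0$.
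\end{proof}

\begin{remark}\label{rem:sub}
Let $G$ be a closed subspace. Then (C1) is equivalent to $\dim G^\perp<\infty$. Indeed, if $\C+Z=X$ with $\dim Z<\infty$, then $G+Z$ is closed and dense in $L^2(\Omega)$. Conversely, if $\dim G^\perp<\infty$, then $\C$ is the common kernel of finitely many functionals, and its annihilator in $X_{-1}$ is $G^\perp$. In that case (C2) is a rank condition: no nonzero $\varphi_0\in G^\perp$ satisfies $\B^*P_n\varphi_0=0$ for all $n$.
\end{remark}

\begin{definition}
The operator $\B$ is \emph{strategic} if $P_n\B$ maps $Y$ onto the range of $P_n$ for every $n$.
\end{definition}

For one actuator and simple eigenvalues, with eigenfunctions $w_n$, this is the hypothesis $\langle f,w_n\rangle\neq0$, or $w_n(b)\ne0$, of \cite{KBT}. If $\B$ is strategic, then $V$ is dense and (C2) follows from (C1).

\section{Necessity of the Criterion}\label{sec:4}

We now determine when Theorem~\ref{thm:suff} has a converse. Put $\sigma=1/(\alpha p)$ and $\beta_k=2^{k\sigma}\|\Pi_k\B\|$, the norm being taken from $Y$ to $L^2(\Omega)$. We say that $\B$ is \emph{$(\alpha,p)$-regular} if \eqref{regular} holds. In the first case of \eqref{regular}, this means that $\B$ is a compact operator from $Y$ to $X$.

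\subsection{Excitation by a general control operator}

\begin{theorem}\label{thm:main}
Let $\A$ be self-adjoint, bounded above and with compact resolvent, let $\B:Y\to X_{-s}$ be bounded, and let $0<\alpha<1$, $1\le p\le\infty$. The following are equivalent:
\begin{enumerate}
\item[(a)] for every target $G$, system \eqref{sys} is $G$-controllable in $U_p$ if, and only if, {\rm(C1)} and {\rm(C2)} hold;
\item[(b)] every closed subspace $G$ for which \eqref{sys} is $G$-controllable in $U_p$ has finite codimension;
\item[(c)] $\B$ is $(\alpha,p)$-regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Remark~\ref{rem:sub} shows that (a) implies (b). Steps 1 and 2 prove that (c) implies (a). Steps 3 and 4 prove that (b) implies (c).

\smallskip
\emph{Step 1. If $\B$ is $(\alpha,p)$-regular, then $H:U_p\to X$ is bounded and thin.}
Suppose first that $\B:Y\to X$ is compact. The map $(t,x)\mapsto K_\alpha(t)x$ is continuous from $[0,T]\times X$ to $X$, so the set $\{K_\alpha(t)\B\xi:0\le t\le T,\ |\xi|\le1\}$ is relatively compact. Its closed convex hull contains $Hu$ whenever $\|u\|_{U_p}\le1$. Thus $H$ is compact, for every $p$. This settles the case $\alpha p\le1$.

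Let $\alpha p>1$, so that $0\le\sigma<1$, and put $\eta(x)=x^{1-\sigma}(1+x)^{-2}$. By \eqref{size},
\[
\|\Pi_kHu\|_1\lesssim\|\Pi_k\B\|\int_0^T\frac{2^kt^\alpha}{(1+2^kt^\alpha)^2}|u(T-t)|\frac{dt}t=\beta_k\rho_k,\qquad
\rho_k=\int_0^T\eta(2^kt^\alpha)\,t^{1/p}|u(T-t)|\frac{dt}t .
\]
The integral $\int_0^\infty\eta(2^kt^\alpha)\,dt/t$ is finite and independent of $k$, and $\sum_k\eta(2^kt^\alpha)$ is bounded in $t$. For $p<\infty$, Jensen's inequality gives $\rho_k^p\lesssim\int_0^T\eta(2^kt^\alpha)|u(T-t)|^pdt$. Therefore $\|\rho\|_{\ell^p}\lesssim\|u\|_{L^p}$, which is immediate for $p=\infty$. Setting $q=\infty$ when $p\le2$, we get from H\"older's inequality
\[
\Big\|\sum_{k\ge l}\Pi_kHu\Big\|_1\lesssim\|(\beta_k)_{k\ge l}\|_{\ell^q}\|u\|_{L^p},\qquad l\ge0 .
\]
So $H$ is bounded into $X$. For $p\ge2$, it is a norm limit of operators of finite rank, hence compact.

For $p<2$, the conjugate exponent satisfies $p'>2$, and the bound on $\Pi_kHu$ gives
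\[
\|H^*\psi\|\lesssim\mathcal N(\psi):=\Big(\sum_k\|\Pi_k\psi\|_1^{p'}\Big)^{1/p'}\le\|\psi\|_1 .
\]
For an escaping sequence satisfying \eqref{hump}, we have $\mathcal N(\psi_1+\dots+\psi_n)\le n^{1/p'}+\frac14=o(\sqrt n)$. Hence $H$ is thin.

\smallskip
\emph{Step 2. Proof of (a).}
Let $\B$ be regular and let \eqref{sys} be $G$-controllable. Since $\im H\subset X$, inclusion \eqref{incl} becomes $\C+\im H=X$. Lemma~\ref{lem:thin} gives (C1). Lemma~\ref{lem:test} gives $\im H\subset\overline V$, whence (C2). The converse is Theorem~\ref{thm:suff}.

\smallskip
\emph{Step 3. A consequence of non-regularity.}
Let $Z=\{u\in U_p:Hu\in X\}$. As $H:U_p\to X_{-s}$ is bounded, $Z$ is a Banach space for the norm $\|u\|_Z=\|u\|_{U_p}+\|Hu\|_1$. Assume that $\B$ is not $(\alpha,p)$-regular. We claim that there are an escaping sequence $(z_i)$ and a constant $M$ such that, for every finitely supported sequence $c$ and every $\varepsilon>0$, some $u\in Z$ satisfies
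\begin{equation}\label{claim}
\|u\|_{U_p}\le M\|c\|_{\ell^2},\qquad\Big\|Hu-\sum_ic_iz_i\Big\|_1\le\varepsilon .
\end{equation}

Suppose first that the estimate
\begin{equation}\label{bdd}
\|Hu\|_1\lesssim\|u\|_{U_p},\qquad u\in Z,
\end{equation}
is false. Choose $v_i\in Z$ with $\|v_i\|_{U_p}\le2^{-i}$ and $\|Hv_i\|_1=1$. The vectors $z_i=Hv_i$ tend to zero in $X_{-s}$, so they are escaping, and $u=\sum c_iv_i$ satisfies \eqref{claim}. We may thus assume \eqref{bdd}.

Let $\alpha p\le1$. Then $\|u_\tau\xi\|_{U_p}\lesssim(1+\tau^{1/p-\alpha})|\xi|\lesssim|\xi|$. Letting $\tau\to0$ in \eqref{test} and using \eqref{bdd} and Fatou's lemma, we find that $\B:Y\to X$ is bounded. It is not compact, so there is an orthonormal sequence $(\xi_i)$ with $\inf\|\B\xi_i\|_1>0$. The sequence $z_i=\B\xi_i/\|\B\xi_i\|_1$ is escaping. For $\xi=\sum c_i\xi_i/\|\B\xi_i\|_1$ we have $|\xi|\lesssim\|c\|_{\ell^2}$, and $H(u_\tau\xi)\to\B\xi=\sum c_iz_i$ in $X$ as $\tau\to0$. This proves \eqref{claim}.

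Let $\alpha p>1$. Choose $0<\delta\le T^\alpha$ with $g\ge\frac12$ on $[0,2\delta]$. For $k\ge1$, take a unit vector $\xi_k$ at which $\Pi_k\B$ attains its norm, and put
\[
\tau_k=(\delta2^{-k})^{1/\alpha},\qquad v_k=\tau_k^{\alpha-1/p}u_{\tau_k}\xi_k\in Z .
\]
These controls have the same $L^p$ norm, and their supports are disjoint because $\tau_{k+1}<\tau_k/2$. By \eqref{test},
\begin{equation}\label{lower}
\|Hv_k\|_1\ge\tfrac12(\delta2^{-k})^{1-\sigma}2^k\|\Pi_k\B\|=\tfrac12\delta^{1-\sigma}\beta_k .
\end{equation}
Apply \eqref{bdd} to a finite sum $\sum\pm a_kv_k$, square, and average over the signs. This gives
\[
\sum_ka_k^2\beta_k^2\lesssim\sum_ka_k^2\|Hv_k\|_1^2\lesssim\|a\|_{\ell^p}^2 .
\]
Hence $(\beta_k)$ is bounded and, if $p>2$, it belongs to $\ell^q$ by the converse of H\"older's inequality. As $\B$ is not regular, we must have $p=2$ and $\inf_i\beta_{k_i}>0$ along some subsequence. By \eqref{lower}, the controls $\hat v_i=v_{k_i}/\|Hv_{k_i}\|_1$ are bounded and orthogonal in $L^2(0,T;Y)$, hence weakly null. So $z_i=H\hat v_i$ is escaping, and $u=\sum c_i\hat v_i$ satisfies \eqref{claim}.

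\smallskip
\emph{Step 4. A reachable subspace of infinite codimension.}
Property \eqref{claim} passes to subsequences, so we may take vectors $\tilde z_i$ associated with $z_i$ as in \eqref{hump}. They are orthonormal in $X$. The functions $\varphi_i=\sum_n\mu_n^2P_n\tilde z_i$ are nonzero finite sums of eigenfunctions, pairwise orthogonal in $L^2(\Omega)$. Thus
\[
G=\{y\in L^2(\Omega):\ \langle y,\varphi_i\rangle=0\ \text{for all } i\}
\]
is a closed subspace of infinite codimension. For $x\in X$ we have $\langle x,\varphi_i\rangle=(x,\tilde z_i)_1$.

Consider the bounded operator $\Theta:Z\to\ell^2$ given by $\Theta u=((Hu,\tilde z_i)_1)_i$. Let $c\in\ell^2$ be a unit vector. Truncate it with an error at most $\frac18$, and apply \eqref{claim} with $\varepsilon=\frac18$. By \eqref{hump}, the resulting control satisfies $\|Hu-\sum c_i\tilde z_i\|_1\le\frac12$. Hence
\[
\|u\|_Z\le M+\tfrac32,\qquad\|\Theta u-c\|_{\ell^2}\le\tfrac12 .
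\]
Repeating this for the successive remainders and summing a geometric series in $Z$, we see that $\Theta$ is onto. Given $x\in X$, choose $u$ with $\Theta u=-((x,\tilde z_i)_1)_i$. Then $x+Hu\in G$. So \eqref{incl} holds and (b) fails.
\end{proof}

\begin{remark}
If $1/\alpha<p<2$ and $(\beta_k)$ is bounded without tending to zero, then \eqref{lower} shows that $H:U_p\to X$ is not compact. The criterion is nevertheless necessary in this case. For $p=2>1/\alpha$, the same behaviour of $(\beta_k)$ makes it fail.
\end{remark}

\subsection{Excitation by zone actuators}

Let $Y=\R^m$ and $f_1,\dots,f_m\in L^2(\Omega)$. Then $\|\Pi_k\B\|\asymp\max_j\|\Pi_kf_j\|_{L^2}$. For $p=\infty$ we have $\sigma=0$ and $q=2$, so \eqref{regular} holds automatically. Theorem~\ref{thm:main} therefore gives the following.

\begin{corollary}\label{cor:zone}
For any finite family of zone actuators and any target $G$, system \eqref{sys} is $G$-controllable with bounded controls if, and only if, {\rm(C1)} and {\rm(C2)} hold. In $U_2$, this equivalence holds for all targets if, and only if, every $f_j$ satisfies
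\[
f_j\in D(\A)\quad\text{when }\alpha\le\tfrac12,\qquad\quad
\|\Pi_kf_j\|_{L^2}=o\big(2^{-k/(2\alpha)}\big)\quad\text{when }\alpha>\tfrac12 .
\]
\end{corollary}

We can now identify the targets for which the statement of \cite{KBT} is true.

\begin{theorem}\label{thm:zone}
Let $1\le p\le\infty$, and suppose that the eigenvalues of $\A$ have multiplicity at most $m$. For a target $G$, the following are equivalent:
\begin{enumerate}
\item[(i)] $G$ satisfies {\rm(C1)};
\item[(ii)] every strategic family of $m$ zone actuators makes \eqref{sys} $G$-controllable in $U_p$;
\item[(iii)] the families $f=(f_1,\dots,f_m)$ that do so form a non-meagre subset of $L^2(\Omega)^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} shows that (i) implies (ii). For each $n$, the surjectivity of $P_n\B$ is an open and dense condition on $f$. Strategic families therefore form a dense $G_\delta$ set, and (ii) implies (iii).

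Assume (iii), and write $H_f$ for $H$. For $x_0$ in a countable dense subset of $X$ and integers $l,M\ge1$, let $\mathcal S(x_0,l,M)$ be the set of those $f$ for which $x_0+l^{-1}\ball$ lies in the $L^2(\Omega)$-closure of $G+\{H_fu:\|u\|_{U_p}\le M\}$. These sets are closed, since $f\mapsto H_f\in\mathcal L(U_p,L^2(\Omega))$ is continuous. By \eqref{incl} and Baire's theorem in $X$, they cover the set in (iii). One of them therefore has interior points, and so contains some $f\in X^m$. By Step 1 above, the closure $K$ of $\{H_fu:\|u\|_{U_p}\le M\}$ in $X$ is then compact. Hence $G+K$ is closed in $L^2(\Omega)$, and $x_0+l^{-1}\ball\subset(G+K)\cap X=\C+K$. Lemma~\ref{lem:convex} gives (i).
\end{proof}

\begin{remark}
Theorems~\ref{thm:suff} and \ref{thm:main} use only the Hilbert structure of $L^2(\Omega)$, so they also apply with $D(\A)$ as state space. Taking $f_j\in X_2$ and $G=\{0\}$, we see that the statement of \cite{KBT} is not restored by requiring $y_0\in D(\A)$.
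\end{remark}

\subsection{Excitation by pointwise actuators}\label{sec:point}

In this subsection $\A y=\operatorname{div}(a\nabla y)+a_0y$ with Dirichlet conditions, where the coefficients are smooth on $\overline\Omega$ and the matrix $a$ is symmetric and positive definite. Then $X=H^2(\Omega)\cap H_0^1(\Omega)$, and finite measures on $\Omega$ embed in $X_{-s}$ for $s>d/4$.

A regular operator takes its values in $L^2(\Omega)$. By Theorem~\ref{thm:main}, a pointwise actuator therefore always reaches some subspace of infinite codimension. The criterion becomes necessary again if the constraint stays away from the actuators, or if the control fades at time $T$. Given a nonempty open set $\omega\subset\Omega$, we call $G$ \emph{regional on $\omega$} if $G=\{y\in L^2(\Omega):y|_\omega\in G_\omega\}$ for some nonempty closed convex set $G_\omega\subset L^2(\omega)$.

\begin{theorem}\label{thm:point}
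For such an operator $\A$, $G$-controllability is equivalent to {\rm(C1)} and {\rm(C2)} in each of the following situations.
\begin{enumerate}
\item[(a)] The controls lie in $U_p$, $1\le p\le\infty$, the target is regional on $\omega$, and $\B=\B'+\B''$. Here $\B'$ is $(\alpha,p)$-regular, possibly zero, and $\B''$ is bounded from $Y$ to the finite measures on $\Omega$ carried by a compact set $D\subset\overline\Omega$ disjoint from the closure of $\omega$.
\item[(b)] The target is arbitrary, $d\le3$, $\B$ consists of finitely many pointwise actuators, and the controls satisfy $(T-t)^{-\gamma}u\in L^\infty$ for a fixed $\gamma>\alpha d/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:suff}. We prove necessity.

(a) Write $H=H'+H''$ accordingly. Let $\chi$ be a smooth function equal to $1$ on $\omega$ and to $0$ near $D$. The kernel $\mathcal K(\tau,x,z)$ of $S(\tau)$ is smooth up to the boundary for $\tau>0$. By \cite[Chapter IV, Theorem 16.3]{LSU}, for some $c>0$,
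\[
|\partial_x^\nu\mathcal K(\tau,x,z)|\lesssim\tau^{-(d+|\nu|)/2}e^{-c|x-z|^2/\tau},\qquad|\nu|\le2,\quad0<\tau\le1 .
\]
Thus $Q(\tau,z)=\chi\,\mathcal K(\tau,\cdot,z)$, with $Q(0,z)=0$, is continuous from $[0,\infty)\times D$ to $X$. By the semigroup property, $\|Q(\tau,z)\|_1$ and $\|\mathcal K(\tau,\cdot,z)\|_{L^1}$ are bounded by an exponential function of $\tau$, uniformly in $z\in D$. It follows from \eqref{subord} that $H''u\in L^1(\Omega)$ and that, for $\varepsilon\ge0$,
\[
\chi S(\varepsilon)H''u=\int_0^Tt^{\alpha-1}\int_DQ_\varepsilon(t,z)\,[\B''u(T-t)](dz)\,dt,\qquad
Q_\varepsilon(t,z)=\alpha\int_0^\infty\theta\phi_\alpha(\theta)Q(\varepsilon+t^\alpha\theta,z)\,d\theta .
\]
By dominated convergence, $Q_\varepsilon(t,z)$ is a continuous $X$-valued function on the compact set $[0,1]\times[0,T]\times D$. Hence $\chi H'':U_p\to X$ is compact, and $\chi S(\varepsilon)H''u\to\chi H''u$ in $X$ as $\varepsilon\to0$.

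Put $L=H'+\chi H''$. Since $Lu=Hu$ on $\omega$ and $G$ is regional, \eqref{incl} gives $\C+\im L=X$. The operator $H'$ is thin, so Lemma~\ref{lem:thin} yields (C1). Moreover,
\[
Lu=\lim_{\varepsilon\to0}\big[S(\varepsilon)Hu-(1-\chi)S(\varepsilon)H''u\big]\quad\text{in }X .
\]
The first term lies in $\overline V$. The second belongs to $X$ and vanishes on $\omega$, so translation by it preserves $\C$. Therefore $X=\C+\im L\subset\overline{\C+V}$, which is (C2).

(b) Choose $d/4<s<s'<\min\{1,\gamma/\alpha\}$. By \eqref{size}, $\|K_\alpha(t)\B\xi\|_{1+s'-s}\lesssim t^{-\alpha(1+s')}|\xi|$. As $t^{\gamma-\alpha s'-1}$ is integrable, $H$ is bounded from the Banach space $(T-t)^\gamma L^\infty$ to $X_{1+s'-s}$. It is therefore compact into $X$, and Step 2 of the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
Part (a) covers pointwise actuators and arbitrary zone actuators located in $D$. It also covers distributed controls, with $Y=L^2(D)$. The choice $G_\omega=\{0\}$ shows that none of these can make $y(T)$ vanish on $\omega$ for all initial states, for any $p$.
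\end{remark}

\section{Fractional Optimal Control}\label{sec:5}

We return to a general $\A$ and consider the problem
\begin{equation}\label{min}
\text{minimize}\quad\J(u)=\frac1p\int_0^T|u(t)|^pdt\quad\text{over}\quad U_{ad}=\{u\in U_p:\ y_u(T)\in G\}.
\end{equation}

\begin{theorem}\label{thm:opt}
Let $1/\alpha<p<\infty$ and $0\le s<1-1/(\alpha p)$. If \eqref{sys} is $G$-controllable in $U_p$, then \eqref{min} has a unique solution $u^*$ for each $y_0\in L^2(\Omega)$. There is $\varphi_0\in X_{-1}$ such that, for almost every $t$,
\begin{equation}\label{formula}
|u^*(t)|^{p-2}u^*(t)=\B^*\varphi(t),\qquad\varphi(t)=(T-t)^{\alpha-1}K_\alpha(T-t)\varphi_0,
\end{equation}
and $\langle\varphi_0,z\rangle\ge0$ for all $z\in X$ with $y_{u^*}(T)+z\in G$.
\end{theorem}

\begin{proof}
By \eqref{size}, $\|K_\alpha(t)\B\xi\|_0\lesssim t^{-\alpha s}|\xi|$. Since $\alpha(1-s)>1/p$, the operator $H:U_p\to L^2(\Omega)$ is bounded. For $x\in X$, put
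\[
\Phi(x)=\inf\{\J(u):\ x+Hu\in G\}.
\]
This function is convex, and it is finite by \eqref{incl}. As $U_p$ is reflexive and $G$ is weakly closed, the infimum is attained and $\Phi$ is lower semicontinuous. The minimizer is unique by strict convexity. A finite, convex, lower semicontinuous function on a Banach space is continuous. So $\Phi$ has a subgradient $-\varphi_0\in X_{-1}$ at $x_0=\mathcal R_\alpha(T)y_0$.

Let $v$ be a bounded control vanishing near $T$. By \eqref{size}, $K_\alpha(t)$ maps $X_{-1}$ to $X$ with norm $\lesssim t^{-2\alpha}$. Hence $Hv\in X$, and $\varphi(t)\in X$ for $t<T$. The control $u^*+v$ is admissible for $x_0-Hv$, so
\[
\J(u^*+v)\ge\Phi(x_0-Hv)\ge\J(u^*)+\langle\varphi_0,Hv\rangle=\J(u^*)+\int_0^T(\B^*\varphi(t),v(t))_Y\,dt .
\]
Replacing $v$ by $\varepsilon v$ and letting $\varepsilon\to0^\pm$ gives \eqref{formula}. Finally, if $z\in X$ and $y_{u^*}(T)+z\in G$, then $u^*$ is admissible for $x_0+z$. Thus $\Phi(x_0)\ge\Phi(x_0+z)\ge\Phi(x_0)-\langle\varphi_0,z\rangle$.
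\end{proof}

\begin{remark}
The hypothesis on $s$ holds for all zone actuators, and for the pointwise actuators of Section~\ref{sec:point} when $d/4+1/(\alpha p)<1$. If $G$ is a subspace of finite codimension, then $\varphi_0\in G^\perp$ by Remark~\ref{rem:sub}. For $p=2$, we then recover the RHUM controls $\langle f,\varphi(t)\rangle$ and $\varphi(b,t)$ of \cite{KBT}, with the adjoint state run backwards from $T$.

The restriction $\alpha p>1$ cannot be dropped. Let $m=1$ and $G=\{w\}^\perp$, where $w$ is an eigenfunction with $\langle f,w\rangle\langle y_0,w\rangle\ne0$. The constraint prescribes a nonzero value for the integral of $u(T-t)$ against a function comparable to $t^{\alpha-1}$. If $\alpha p\le1$, this function is not in $L^{p'}$, so the infimum in \eqref{min} is zero and is not attained.
\end{remark}

\section{Examples}\label{sec:6}

We revisit the two systems of \cite{KBT}. In both, $\Omega=(0,1)$, $\A=\partial_x^2$ with Dirichlet conditions, $\lambda_n=n^2\pi^2$, $w_n(x)=\sqrt2\sin(n\pi x)$ and $\|y\|_1=\|y''\|_{L^2}$.

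\subsection{Example 1: a zone actuator}

Let $f=\chi_{[a,b]}$ with $0\le a<b\le1$. Then
\[
\langle f,w_n\rangle=\frac{\sqrt2}{n\pi}\big(\cos n\pi a-\cos n\pi b\big),
\]
and $f$ is strategic when $b+a$ and $b-a$ are irrational. The square of the bracket is a positive constant plus a sequence with bounded partial sums. Hence $\|\Pi_kf\|_{L^2}\asymp2^{-k/4}$ and $\beta_k\asymp2^{k(\sigma-1/4)}$ for large $k$. It follows that $f$ is $(\alpha,p)$-regular exactly when $\alpha p>4$.

Take $\alpha=0.4$, as in \cite{KBT}, and let $f$ be strategic. For $p>10$, the system is $G$-controllable if, and only if, (C1) holds. For $p\le10$, it is also $G$-controllable for some subspace $G$ of infinite codimension.

\subsection{Example 2: a pointwise actuator}

Let $f=\delta_b$ with $b$ irrational, so that $f$ is strategic. Let $\omega\subset(0,1)$ be an open interval whose closure omits $b$. For $x_0\in\omega$ and $\kappa>0$, consider the pinched corridor
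\[
G=\{y\in L^2(0,1):\ |y(x)|\le|x-x_0|^\kappa\ \text{a.e. in }\omega\}.
\]
For all $\alpha$, $p$ and $T$, the system is $G$-controllable if, and only if, $\kappa\le3/2$. By Theorem~\ref{thm:point}, it suffices to decide (C1).

Let $\kappa\le3/2$. If $y\in\ball$ and $y(x_0)=y'(x_0)=0$, then Taylor's formula gives $|y(x)|\le|x-x_0|^{3/2}$. So $\C$ contains the unit ball of a subspace of codimension two, and condition (iii) of Lemma~\ref{lem:convex} holds.

Let $\kappa>3/2$. For small $\varepsilon$, the functionals
\[
y\mapsto\frac{y(x_0+\varepsilon)-2y(x_0)+y(x_0-\varepsilon)}{\varepsilon^{3/2}}=\varepsilon^{-3/2}\int_0^1(\varepsilon-|x-x_0|)_+\,y''(x)\,dx
\]
have norm $\sqrt{2/3}$ on $X$, and they tend weakly to zero as $\varepsilon\to0$. On $\C$ they are bounded by $2\varepsilon^{\kappa-3/2}$. So condition (ii) of Lemma~\ref{lem:convex} fails.

\section{Conclusion}\label{sec:7}

For Caputo sub-diffusion governed by a self-adjoint generator with compact resolvent, we have shown that finite codimensionality in $D(\A)$ and a rank-type condition guarantee exact enlarged controllability to a closed convex set. For every $\alpha\in(0,1)$ and $1\le p\le\infty$, we have found exactly the control operators for which this criterion is also necessary. We have also obtained regional and pointwise versions for smooth Dirichlet operators, and the minimum energy control under the hypotheses of Theorem~\ref{thm:opt}.

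Two questions are left open. When \eqref{regular} fails and Theorem~\ref{thm:point} does not apply, there are reachable targets that violate (C1), and we have no geometric description of all of them. Our proofs also rely on an orthogonal spectral decomposition, so operators with a non-symmetric drift term require further work.

\begin{thebibliography}{99}

\bibitem{Pod} I. Podlubny, \emph{Fractional Differential Equations}, Academic Press, San Diego, 1999.

\bibitem{MK} R. Metzler and J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach, \emph{Phys. Rep.} \textbf{339} (2000), 1--77.

\bibitem{FY} K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control, \emph{Appl. Anal.} \textbf{93} (2014), 1793--1810.

\bibitem{LZ} Q. L\"u and E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, \emph{Math. Control Signals Systems} \textbf{28} (2016), Art. 10.

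\bibitem{Pan} L. Pandolfi, Controllability properties for equations with memory of fractional type, arXiv:1904.03940.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757.

\bibitem{FR} H. O. Fattorini and D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} \textbf{43} (1971), 272--292.

\bibitem{Lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, Tome 1, Masson, Paris, 1988.

\bibitem{ZG} E. Zerrik and F. Ghafrani, Minimum energy control subject to output constraints: numerical approach, \emph{IEE Proc. Control Theory Appl.} \textbf{149} (2002), 105--110.

\bibitem{KBT18} T. Karite, A. Boutoulout and D. F. M. Torres, Enlarged controllability of Riemann--Liouville fractional differential equations, arXiv:1711.01619.

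\bibitem{KBT} T. Karite, A. Boutoulout and D. F. M. Torres, Enlarged controllability and optimal control of sub-diffusion processes with Caputo fractional derivatives, \emph{Progr. Fract. Differ. Appl.} \textbf{6} (2020); arXiv:1911.10199.

\bibitem{SY} K. Sakamoto and M. Yamamoto, Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems, \emph{J. Math. Anal. Appl.} \textbf{382} (2011), 426--447.

\bibitem{Tri} R. Triggiani, A note on the lack of exact controllability for mild solutions in Banach spaces, \emph{SIAM J. Control Optim.} \textbf{15} (1977), 407--411.

\bibitem{LY} X. Li and J. Yong, \emph{Optimal Control Theory for Infinite Dimensional Systems}, Birkh\"auser, Boston, 1995.

\bibitem{LLZ} X. Liu, Q. L\"u and X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334.

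\bibitem{BLM} J. Borwein, Y. Lucet and B. Mordukhovich, Compactly epi-Lipschitzian convex sets and functions in normed spaces, \emph{J. Convex Anal.} \textbf{7} (2000), 375--393.

\bibitem{HK} B. H. Haak and P. C. Kunstmann, Weighted admissibility and wellposedness of linear systems in Banach spaces, \emph{SIAM J. Control Optim.} \textbf{45} (2007), 2094--2118.

\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces I}, Springer, Berlin, 1977.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, \emph{Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., Providence, 1968.

\end{thebibliography}

\end{document}
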